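# A Short Convergence Proof for SMO with Maximal Violating Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin proved that SMO with maximal violating pairs converges asymptotically for every positive semidefinite kernel matrix: all limit points of its iterates are optimal. We give a shorter, self-contained proof. It rests on the observation that an iteration never unblocks a pair of variables whose direction is a descent direction. The proof neither counts the steps that hit a bound nor treats them separately, and it needs no estimate of curvature.

## I. Introduction

Training a support vector machine (SVM) with labels $y\in\{1,-1\}^l$ leads to the dual problem

$$
\begin{aligned}
\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\
\text{subject to}\quad & 0\le\alpha_s\le C,\quad s=1,\dots,l,\\
& y^T\alpha=0 .
\end{aligned}\tag{1}
$$

Here $C>0$, $e=(1,\dots,1)^T$, and $Q$ is symmetric and positive semidefinite. Nothing else is assumed about $Q$, so repeated data points are allowed. The feasible set is compact, and we write $f^*$ for the minimum value.

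Sequential Minimal Optimization (SMO), due to Platt [9], changes two variables at a time. We consider the version of Keerthi et al. [4], which selects the pair that most violates the optimality conditions. The obstacle in its analysis is that a bound may cut a step short. Such a *clipped* step can make arbitrarily little progress, even far from an optimum (see [10, Section 3.1]).

Earlier proofs overcome this obstacle in three ways.

- Lin [5] proved asymptotic convergence when the principal submatrices of $Q$ of order at most two are positive definite, and removed this condition in [6]. A sufficient decrease inequality keeps a block of consecutive iterates near a limit point, and a counting argument within the block shows that the point is optimal. Chen, Fan, and Lin [1] simplified this approach and extended it to more selection rules.
- Keerthi and Gilbert [3] proved finite termination for every positive tolerance, allowing any pair whose violation exceeds the tolerance. Their argument, completed by Takahashi and Nishi [11], uses a case analysis of the pairs selected infinitely often.
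- López and Dorronsoro [8] gave the simplest earlier proof known to us, which also covers second order selection. As recounted in [12, Section 3.3], it estimates the gain of an unclipped step, bounds the number of consecutive clipped steps, and passes to the limit along a subsequence of unclipped steps.

Rates of convergence were obtained by List and Simon [7].

Our proof borrows its opening from [3]: if the violation stays away from zero, then the iterates converge and some pair is selected infinitely often. Our contribution is Lemma II.1, a statement about a single iteration, which immediately rules out such a pair. It replaces the case analysis and the counting arguments above. The lemma follows which indices become free to move, an idea also present in the counts of [1], [5].

We now state the algorithm. For a feasible $\alpha$, let

$$
\begin{aligned}
v_s(\alpha)&\equiv-y_s\nabla f(\alpha)_s,\\
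I_{\rm up}(\alpha)&\equiv\{s: y_s=1,\ \alpha_s<C\ \text{ or }\ y_s=-1,\ \alpha_s>0\},\\
I_{\rm low}(\alpha)&\equiv\{s: y_s=1,\ \alpha_s>0\ \text{ or }\ y_s=-1,\ \alpha_s<C\}.
\end{aligned}
$$

The two sets contain the indices for which the bounds allow $y_s\alpha_s$ to rise and to fall, respectively. Call an ordered pair $(p,q)$ *open* at $\alpha$ if $p\in I_{\rm up}(\alpha)$ and $q\in I_{\rm low}(\alpha)$, and *blocked* otherwise. Call it *violating* if it is open and $v_p(\alpha)>v_q(\alpha)$.

The algorithm starts from any feasible $\alpha^0$ and stops at $\alpha^k$ if no pair is violating. Otherwise it selects

$$
i\in\operatorname*{argmax}_{s\in I_{\rm up}(\alpha^k)}v_s(\alpha^k),\qquad
j\in\operatorname*{argmin}_{s\in I_{\rm low}(\alpha^k)}v_s(\alpha^k),\tag{2}
$$

with ties broken arbitrarily. This is the rule in [6, (3)–(4)]. It then obtains $\alpha^{k+1}$ by solving (1) with all variables except $\alpha_i$ and $\alpha_j$ held fixed. We denote the maximal violation by

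$$
\Delta_k\equiv v_i(\alpha^k)-v_j(\alpha^k)>0 .
$$

## II. Main Results

We begin with two standard properties of a step (cf. [3]). Define $d$ by $d_i=y_i$, $d_j=-y_j$, and $d_s=0$ otherwise. Then $\alpha^{k+1}=\alpha^k+t_kd$, where $t_k$ minimizes the convex quadratic $\psi(t)\equiv f(\alpha^k+td)$ over the feasible values of $t$. Its derivative is

$$
\psi'(t)=v_j(\alpha^k+td)-v_i(\alpha^k+td).
$$

Small positive $t$ are feasible and $\psi'(0)=-\Delta_k<0$, so $t_k>0$. The first property is that

$$
(i,j)\text{ is not violating at }\alpha^{k+1},\tag{3}
$$

since otherwise a slightly longer step would be feasible and better. Likewise $\psi'(t_k)\le0$, since otherwise a slightly shorter step would be better. As $\psi'$ is affine, this gives the second property:

$$
f(\alpha^k)-f(\alpha^{k+1})=-t_k\,\frac{\psi'(0)+\psi'(t_k)}2\ \ge\ \frac{t_k\Delta_k}{2}.\tag{4}
$$

The key observation is the following.

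**Lemma II.1** *If $(p,q)$ is blocked at $\alpha^k$ and $v_p(\alpha^k)>v_q(\alpha^k)$, then $(p,q)$ is blocked at $\alpha^{k+1}$.*

*Proof:* Suppose it is open at $\alpha^{k+1}$. Only the variables $i\in I_{\rm up}(\alpha^k)$ and $j\in I_{\rm low}(\alpha^k)$ have moved, so

$$
p\in I_{\rm up}(\alpha^k)\cup\{j\},\qquad q\in I_{\rm low}(\alpha^k)\cup\{i\}.
$$

Evaluate $v$ at $\alpha^k$. By (2) and $v_j<v_i$, we get

$$
v_j\le v_q<v_p\le v_i .
$$

Hence $p\ne j$ and $q\ne i$, so $(p,q)$ was already open at $\alpha^k$, a contradiction. ■

We also use the familiar consequence of convexity that a small violation means a nearly optimal value (see [2] for bounds of this kind).

**Lemma II.2** *Let $\alpha$ be feasible and $\Delta\ge0$. If $v_p(\alpha)-v_q(\alpha)\le\Delta$ for every pair $(p,q)$ open at $\alpha$, then $f(\alpha)-f^*\le lC\Delta$.*

*Proof:* Let $\alpha^*$ be optimal. We may assume $\alpha^*\neq\alpha$. The numbers $z_s\equiv y_s(\alpha^*_s-\alpha_s)$ sum to zero and satisfy $|z_s|\le C$. Moreover, $s\in I_{\rm up}(\alpha)$ if $z_s>0$, and $s\in I_{\rm low}(\alpha)$ if $z_s<0$. Put $b\equiv\min\{v_s(\alpha):z_s<0\}$. By convexity,

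$$
f(\alpha)-f^*\le\nabla f(\alpha)^T(\alpha-\alpha^*)=\sum_{s=1}^l\bigl(v_s(\alpha)-b\bigr)z_s .
$$

Each term with $z_s\le0$ is nonpositive, and each of the others is at most $C\Delta$. ■

**Theorem II.3** *Let $Q$ be positive semidefinite. From any feasible starting point, SMO with the selection rule (2) either stops at an optimum of (1) or generates an infinite sequence with $f(\alpha^k)\to f^*$. In the latter case every limit point of $\{\alpha^k\}$ is an optimum of (1).*

*Proof:* If the algorithm stops, apply Lemma II.2 with $\Delta=0$. Otherwise $f(\alpha^k)$ decreases to a limit. Suppose this limit exceeds $f^*$. By Lemma II.2 there is an $\epsilon>0$ with $\Delta_k\ge\epsilon$ for all $k$. Summing (4) gives $\sum_kt_k<\infty$. Since $\|\alpha^{k+1}-\alpha^k\|=\sqrt2\,t_k$, the sequence $\alpha^k$ converges, and so does $v(\alpha^k)$.

Some pair $(p,q)$ is selected infinitely often, each time with $v_p(\alpha^k)-v_q(\alpha^k)\ge\epsilon$. As this difference converges, there is a $K$ such that

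$$
v_p(\alpha^k)>v_q(\alpha^k)\quad\text{for all }k\ge K .
$$

Take an iteration $k\ge K$ that selects $(p,q)$. By (3), the pair is blocked at $\alpha^{k+1}$. By Lemma II.1, it stays blocked forever. It is therefore never selected again, a contradiction.

Thus $f(\alpha^k)\to f^*$. Limit points are optimal because $f$ is continuous and the feasible set is closed. ■

This completes the convergence proof. The route taken in [6] was to establish the sufficient decrease inequality

$$
f(\alpha^{k+1})\le f(\alpha^k)-\frac\sigma2\|\alpha^{k+1}-\alpha^k\|^2\quad\text{for all }k,\tag{5}
$$

with a fixed $\sigma>0$, and then to invoke the analysis of [5]. We have not used (5), but it too follows quickly from (4).

**Remark II.4** Inequality (5) says that the decrease is at least $\sigma t_k^2$. Let $\eta\equiv d^TQd$. If $\eta>0$, then $\Delta_k=\eta t_k-\psi'(t_k)\ge\eta t_k$, so the decrease is at least $\eta t_k^2/2$. If $\eta=0$, then $Qd=0$ because $Q$ is positive semidefinite. As observed in [6], $\psi'$ is then the constant $y_j-y_i$, which is negative and hence equals $-2$. Since $t_k\le C$, the decrease is $2t_k\ge 2t_k^2/C$. So (5) holds with $\sigma$ the smallest of $2/C$ and the finitely many positive values of $\eta/2$. This recovers [6, Lemma II.1] with the same constant.

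## III. Conclusion

Under the maximal violating pair rule, a pair $(p,q)$ cannot be selected twice while $v_p>v_q$ continues to hold. Together with the elementary estimates (4) and Lemma II.2, this gives asymptotic convergence for every positive semidefinite $Q$.

The proof of Theorem II.3 does not depend on the linear term of $f$, on the value of $y^T\alpha$, or on all variables having the same bounds. For arbitrary finite bounds, one defines $I_{\rm up}$ and $I_{\rm low}$ by those bounds and replaces $C$ in Lemma II.2 by the largest interval length. The theorem therefore also covers weighted SVMs, one-class SVMs, and the $2l$-variable dual of support vector regression, provided that the pair is selected by (2). Lemma II.1 uses both extremal choices in (2), so we make no claim about the other selection rules treated in [1], [3], [8].

## References

[1] P.-H. Chen, R.-E. Fan, and C.-J. Lin. A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17:893–908, 2006.

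[2] D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

[3] S. S. Keerthi and E. G. Gilbert. Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning*, 46:351–360, 2002.

[4] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13:637–649, 2001.

[5] C.-J. Lin. On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks*, 12:1288–1298, 2001.

[6] C.-J. Lin. Asymptotic convergence of an SMO algorithm without any assumptions. *IEEE Transactions on Neural Networks*, 13:248–250, 2002.

[7] N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Annual Conference on Learning Theory*, 2009.

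[8] J. López and J. R. Dorronsoro. Simple proof of convergence of the SMO algorithm for different SVM variants. *IEEE Transactions on Neural Networks and Learning Systems*, 23:1142–1147, 2012.

[9] J. C. Platt. Fast training of support vector machines using sequential minimal optimization. In B. Schölkopf, C. J. C. Burges, and A. J. Smola, editors, *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1998.

[10] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

[11] N. Takahashi and T. Nishi. Rigorous proof of termination of SMO algorithm for support vector machines. *IEEE Transactions on Neural Networks*, 16:774–776, 2005.

[12] A. Torres-Barrán, C. M. Alaíz, and J. R. Dorronsoro. Faster SVM training via conjugate SMO. arXiv:2003.08719, 2020.
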